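# Lower Bounds for Free Material Design with One Load on a Square Mesh

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large free material design problems call for methods with cheap iterations. Kočvara, Nesterov and Xia gave such a method, which avoids inverting the stiffness matrix and reaches accuracy $\epsilon$ in $\mathcal O(\epsilon^{-2})$ iterations. We study how far this can be improved. We use one load, a square divided into $m$ equal bilinear elements with four Gauss points, and the same fixed material bounds on every element. Every rational polytope turns out to be affinely isomorphic to the set of optimal designs of such a problem. The polytope is encoded in the load and the compliance bound alone, and the load oscillates on the scale of the mesh.

Three limits follow. First, an algorithm with running time $m\,\mathrm{polylog}(m/\epsilon)$ would solve dense linear programs on a box in nearly linear time, and accuracy $2^{-\sqrt m}$ is P-hard. Second, without any complexity assumption, every element-wise method with words of $b\ge\log_2 m$ bits needs $\Omega(m^{1/16}/b)$ steps for accuracy $m^{-7}$, for infinitely many $m$. This holds even if a full finite element solve counts as one step. Third, the worst-case Hölder exponent relating excess cost to distance from the optimal designs is $2^{-\Theta(m)}$.

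**Keywords.** free material optimization, lower bounds, saddle-point, linear programming, communication complexity, error bounds.

**AMS.** 90C60, 90C25, 90C22, 74P05

## 1 Introduction

In *free material optimization* (FMO), the whole elasticity tensor at each point of a body is a design variable [3]. We work with a very simple discrete version. The body is the square $[0,M]^2$, clamped along one or more of its sides. It is divided into $m=M^2$ unit squares with bilinear displacements, which gives $N=\Theta(m)$ degrees of freedom. For $v\in\mathbb R^N$, let
$$B_{i,l}v=\big(\partial_1v_1,\ \partial_2v_2,\ \theta(\partial_2v_1+\partial_1v_2)\big)^T$$
be the strain at the $l$th Gauss point of element $i$. We allow $\theta=1/2$, as in [10], and the rotation-invariant choice $\theta=1/\sqrt2$. A design $E=(E_1,\dots,E_m)$ consists of symmetric $3\times3$ matrices. Its cost, stiffness matrix and compliance under the load $f$ are
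$$\operatorname{tr}E=\sum_i\operatorname{tr}E_i,\qquad A(E)=\frac14\sum_{i=1}^m\sum_{l=1}^4B_{i,l}^TE_iB_{i,l},\qquad \Gamma(E)=\langle A(E)^{-1}f,f\rangle .$$
The factor $1/4$ and the mesh width can be absorbed in $f$.

Fix rational numbers $\rho>3r>0$. Put $\kappa=\rho-3r$ and $Q=\{U: U\succeq rI,\ \operatorname{tr}U\le\rho\}$. The minimum-cost problem is
$$F^*=\min\{\operatorname{tr}E:\ E\in Q^m,\ \Gamma(E)\le\gamma\}.\tag{1}$$
An *instance* is a triple $(M,f,\gamma)$. It is *strictly feasible* if $\Gamma(E)<\gamma$ for some $E\in Q^m$. Throughout, $c$ and $C$ denote positive constants that depend only on $r,\rho,\theta$.

Ben-Tal et al. [2] treat FMO by semidefinite programming, and Weldeyesus and Stolpe [18] develop a primal-dual interior-point method. These methods are accurate, but their iterations are expensive. Kočvara, Nesterov and Xia [10] instead apply dual averaging to the bounded Lagrangian
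$$F(E,v)=\operatorname{tr}E+2\langle f,v\rangle-2\sqrt{\gamma\langle A(E)v,v\rangle},\qquad E\in Q^m,\ \|v\|_2\le\eta .$$
Their iterations split over the elements, and $\mathcal O(\epsilon^{-2})$ of them give duality gap $\epsilon$. They also propose a penalized variant, which solves a system with $A(E)$ in each iteration.

We call $E\in Q^m$ an *$\epsilon$-solution* if
$$\operatorname{tr}E\le F^*+\epsilon\ \text{ and }\ \Gamma(E)\le\gamma+\epsilon,\qquad\text{or if}\qquad\max_{\|v\|_2\le m^2}F(E,v)\le F^*+\epsilon .$$
Feasible designs satisfy $F(E,v)\le\operatorname{tr}E$ for all $v$. Hence a duality gap of $\epsilon$, with any $\eta\ge m^2$, gives an $\epsilon$-solution.

Can cheap iterations be combined with a logarithmic dependence on $\epsilon$? Problem (1) looks like a favorable case. Its geometry is trivial, and $rA(I)\preceq A(E)\preceq(r+\kappa)A(I)$, where $\kappa$ may be as small as we like. One fixed matrix therefore preconditions every design. Nevertheless, we prove the following for strictly feasible instances.

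1. A system of $p\le n$ inequalities with coefficients $0,\pm1$ on $[0,1]^n$ is represented by an instance with $m=\mathcal O(pn)$, with a polynomial loss of accuracy (Theorem 1).
2. For $\alpha\ge1$, running time $m^\alpha\,\mathrm{polylog}(m/\epsilon)$ for (1) gives time $n^{2\alpha}$, up to logarithms, for dense $n\times n$ linear programs on a box. Accuracy $2^{-\sqrt m}$ is P-hard (Theorems 2 and 3).
3. Consider methods built from local computation, exchanges between neighbors, global sums and solves with $A(E)$, using words of $b\ge\log_2m$ bits. For infinitely many $m$, they need $c\,m^{1/16}/b$ steps to reach accuracy $m^{-7}$ (Theorem 4). This class contains finite-precision versions of both methods of [10].
4. A feasible design can have excess cost at most $2^{-2^{cm}}$ and lie at distance at least $c$ from the unique optimal design. The worst-case error-bound exponent is $2^{-\Theta(m)}$ (Theorem 5).

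These are worst-case results for the discrete model. The loads act throughout the body and oscillate from node to node. We make no claim about smooth loads or fixed relative accuracy, and we do not determine the best power of $1/\epsilon$.

We know of no earlier hardness result for FMO. The closest work concerns other structured problems. De Loera and Onn [6] represent every rational polytope as a three-way transportation polytope, so that the data enter only through the right-hand side. Kyng and Zhang [11] reduce general linear equations to equations in two-dimensional truss stiffness matrices. Ding et al. [7] reduce linear programming to two-commodity flow in nearly linear time. In these last two reductions, the truss or graph is built for the instance. More recently, Curticapean and Wang [5] show that counting planar perfect matchings is as hard as computing determinants, and Augenstein [1] reduces sparse linear systems to Maxwell's equations. In (1) we cannot choose the mesh, the supports or the material bounds, so the load must create all the structure.

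The idea is to prescribe the optimal displacement. For one particular displacement, the optimality conditions leave three free parameters in each element, and a local change of the displacement freezes any chosen $2\times2$ block of elements. The remaining freedom is described by a discrete Airy stress function, for which the frozen blocks act like the bodies of a planar linkage. Such linkages can express arbitrary linear equations, in the spirit of the universality theorems for mechanical linkages [9].

Section 2 describes the optimal designs for a prescribed displacement. Section 3 contains the construction. Section 4 derives the bounds on running time and iterations, and Section 5 treats the error bound. Two auxiliary lemmas are proved in the appendices.

## 2 Saddle-Point Formulation with a Prescribed Displacement

We begin by writing out the element. For a scalar function $w$ on the nodes, name the corners of element $i$ by compass directions and put
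$$D_iw=w_{\rm NE}-w_{\rm SW},\qquad D_i'w=w_{\rm SE}-w_{\rm NW},\qquad H_iw=w_{\rm NE}+w_{\rm SW}-w_{\rm NW}-w_{\rm SE}.$$
We drop the index $i$ when it is clear. The derivatives of the bilinear interpolant at the center are $d_1w=(Dw+D'w)/2$ and $d_2w=(Dw-D'w)/2$. With $g=1/\sqrt{12}$, the four Gauss-point strains are $S_i(v)(1,\pm1,\pm1)^T$, where
$$S_i(v)=\begin{pmatrix}d_1v_1&0&gHv_1\\ d_2v_2&gHv_2&0\\ \theta(d_2v_1+d_1v_2)&\theta gHv_1&\theta gHv_2\end{pmatrix}.$$
Hence
$$\langle A(E)u,v\rangle=\sum_i\langle E_iS_i(u),S_i(v)\rangle .\tag{2}$$
The quadrature is exact. Korn's inequality, rescaled from the unit square, therefore gives
$$c\,m^{-1}I\preceq A(I)\preceq CI.\tag{3}$$

### 2.1 A Bound on the Gap

Choose a displacement $u\ne0$ and a reference design $E^0$ with $0\prec E^0_i\preceq\rho I$. We do not require $E^0\in Q^m$. Define
$$f=A(E^0)u,\qquad\gamma=\langle f,u\rangle,\qquad F_0=\operatorname{tr}E^0.\tag{4}$$
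Put $G_i=S_i(u)S_i(u)^T$ and $\Lambda=\rho\|A(I)\|_2$, and let
$$\Delta(E)=\sum_i\langle I-G_i,E_i-E_i^0\rangle+\Lambda^{-1}\|A(E-E^0)u\|_2^2 .$$

**Lemma 1.** *For every $E\in Q^m$ there is a vector $v$ with $\|v\|_2\le2\|u\|_2$ and*
$$\operatorname{tr}E+2\langle f,v\rangle-\langle A(E)v,v\rangle-\gamma\ \ge\ F_0+\Delta(E).\tag{5}$$
*The left side is at most $F(E,v)$ and at most $\operatorname{tr}E+\Gamma(E)-\gamma$. In particular, $\Delta(E)\le\operatorname{tr}E-F_0$ for feasible $E$.*

**Proof.** Let $e=f-A(E)u=A(E^0-E)u$ and $v=u+e/\Lambda$. Both $A(E)$ and $A(E^0-E)$ have norm at most $\Lambda$. Thus $\|v\|_2\le2\|u\|_2$ and
$$2\langle f,v\rangle-\langle A(E)v,v\rangle\ge2\gamma-\langle A(E)u,u\rangle+\|e\|_2^2/\Lambda .$$
By (2), $\langle A(E)u,u\rangle=\gamma+\sum_i\langle G_i,E_i-E_i^0\rangle$, which gives (5). The two upper bounds follow from $2\sqrt{\gamma t}\le\gamma+t$ and from $\Gamma(E)=\max_v\{2\langle f,v\rangle-\langle A(E)v,v\rangle\}$. ∎

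### 2.2 Free and Frozen Elements

Let $\psi=(1+2\theta^2)^{-1/2}$ and $\theta'=(1-2\theta^2)/(2\sqrt2\,\theta)$. The vectors
$$a_1=\psi(\theta,\theta,-1)^T,\qquad a_2=\tfrac{\psi}{\sqrt2}(1,1,2\theta)^T,\qquad a_3=\tfrac1{\sqrt2}(1,-1,0)^T$$
are orthonormal. Consider the nodal field
$$\bar u(x)=\psi\Big(\theta x_1-\frac{x_2}{2\theta},\ \theta x_2-\frac{x_1}{2\theta}\Big)+\frac{\psi}{4g}(-1)^{x_1+x_2}(1,1).$$
Let $\chi_i$ be the value of $(-1)^{x_1+x_2}$ at the SW corner of element $i$. Let $\mathcal W$ be the space of symmetric matrices $X$ with $Xa_3=0$. Writing $X^{jk}=a_j^TXa_k$, we use on element $i$ the following coordinates for $\mathcal W$:
$$\sigma=\sqrt6\,X^{12},\qquad\mu=\chi_iX^{22},\qquad\tau=X^{11}+\theta'X^{12}.$$

**Lemma 2.** *We have $S_i(\bar u)S_i(\bar u)^T=I-(1-\psi^2)a_3a_3^T$. For $X\in\mathcal W$ and $v^\pm=v_1\pm v_2$,*
$$\langle XS_i(\bar u),S_i(v)\rangle=\frac g{2\psi}\big(\sigma Dv^++\mu Hv^+\big)+\psi\theta\,\tau D'v^-.\tag{6}$$

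**Proof.** Put $b_1=(1,0,0)^T$, $b_2=\chi_i(0,1,1)^T/\sqrt2$ and $b_3=\chi_i(0,-1,1)^T/\sqrt2$. Substitution gives
$$S_i(\bar u)=\psi\begin{pmatrix}\theta&0&\chi_i\\ \theta&\chi_i&0\\-1&\theta\chi_i&\theta\chi_i\end{pmatrix}=a_1b_1^T+a_2b_2^T+\psi a_3b_3^T .$$
This proves the first claim, and it shows that the left side of (6) is $\sum_{j,k\le2}X^{jk}a_j^TS_i(v)b_k$. The four coefficients are
$$a_1^TS_i(v)b_1=\psi\theta D'v^-,\qquad a_1^TS_i(v)b_2=0,$$
$$a_2^TS_i(v)b_1=\frac{Dv^+}{2\sqrt2\,\psi}+\psi\theta\theta'D'v^-,\qquad a_2^TS_i(v)b_2=\frac{g\chi_i}{2\psi}Hv^+ .$$
Since $g\sqrt6=1/\sqrt2$, equation (6) follows. ∎

Let $Z$ be a set of interior nodes that contains every node at distance one from the boundary. An element is *frozen* if it has a corner in $Z$, and *free* otherwise. All elements that touch the boundary are frozen. Put $w(x)=(-1)^{x_1}$ on $Z$ and $w=0$ elsewhere. For a large integer constant $C_0$, define
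$$u=\bar u+C_0M\,(w,0)\ \text{ at interior nodes},\qquad u=0\ \text{ at boundary nodes}.\tag{7}$$
Then $\|u\|_\infty\le CM$ and $\|u\|_2\le Cm$. On free elements, $S_i(u)=S_i(\bar u)$.

**Lemma 3.** *On every frozen element, the two largest eigenvalues of $G_i$ satisfy $\lambda_1\ge4$ and $\lambda_2\le\frac9{16}\lambda_1$.*

**Proof.** If $j\ge1$ corners lie in $Z$, then $|d_1w|=j/2\ge|d_2w|$. The first row of $S_i((w,0))$ thus has norm at least $1/2$. The second row is zero, and the norm of the third is at most $\theta$ times that of the first. So the singular values satisfy $s_1\ge1/2$ and $s_2\le\theta s_1$. The matrix $S_i(u)/(C_0M)$ differs from $S_i((w,0))$ by $\mathcal O(1/C_0)$. Since $\theta<3/4$, the claim holds for large $C_0$. ∎

Let $\xi_i$ be a unit eigenvector of $G_i$ for $\lambda_1$. From now on we require
$$E_i^0=rI+\kappa\xi_i\xi_i^T\ \text{ on frozen elements},\qquad E_i^0-rI\in\mathcal W\ \text{ on free elements}.\tag{8}$$

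### 2.3 The Stress Function

For a scalar function $\phi$ on the nodes, let $X_i(\phi)\in\mathcal W$ have coordinates $(\sigma,\mu,\tau)=(H_i\phi,D_i\phi,0)$. We call $\phi$ *compatible* if $D_i\phi=H_i\phi=0$ on all frozen elements.

**Lemma 4.** *Assume (4), (7) and (8).*

1. *Every $E\in Q^m$ has $\Delta=\Delta(E)\ge0$. There are a design $E'\in Q^m$, equal to $E^0$ on frozen elements, and a function $\phi$, zero on the two leftmost columns of nodes, such that for all $i$*
$$\|E_i-E_i'\|_F\le C\sqrt\Delta,\qquad\|E_i'-E_i^0-X_i(\phi)\|_F\le Cm\sqrt\Delta .$$
2. *If $\phi$ is compatible, then $A(X(\phi))u=0$ and $\operatorname{tr}X(\phi)=0$. If also $E^0+X(\phi)\in Q^m$, this design is optimal and $F^*=F_0$.*
3. *Let $Y\in\mathcal W^m$ vanish on frozen elements, and let $E^0+Y\in Q^m$. Then*
$$\Gamma(E^0+Y)\le\gamma-\operatorname{tr}Y+\|Y\|_F^2/r .$$

**Proof.** *Item 1.* Write $P=E_i-rI$, so that $P\succeq0$ and $\operatorname{tr}P\le\kappa$. On a frozen element, Lemma 3 gives
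$$\langle I-G_i,E_i-E_i^0\rangle=(\lambda_1-1)(\kappa-\operatorname{tr}P)+\langle\lambda_1I-G_i,P\rangle\ge\kappa-\xi_i^TP\xi_i\ge\frac{\|E_i-E_i^0\|_F^2}{2\kappa}.$$
On a free element, put $E_i'=rI+\Pi P\Pi\in Q$, where $\Pi=I-a_3a_3^T$. Since $1-\psi^2\ge1/3$,
$$\langle I-G_i,E_i-E_i^0\rangle=(1-\psi^2)a_3^TPa_3\ge\frac{\|Pa_3\|_2^2}{3\kappa}\ge\frac{\|E_i-E_i'\|_F^2}{6\kappa}.$$
Thus $\Delta\ge0$ and $\|E_i-E_i'\|_F\le C\sqrt\Delta$. It follows that $X=E'-E^0$ satisfies $\|A(X)u\|_\infty\le CM\sqrt\Delta$.

The coordinates $\sigma,\mu,\tau$ of $X$ are functions on the elements, and they vanish on frozen elements. Apply $D,D',H$ to them at an interior node, using the four elements around that node. By (6), the coefficients of $v^+$ and $v^-$ at this node in $\langle A(X)u,v\rangle$ are
$$\frac g{2\psi}(H\mu-D\sigma)\qquad\text{and}\qquad-\psi\theta D'\tau.\tag{9}$$
Both are therefore $\mathcal O(M\sqrt\Delta)$.

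Define $\phi=0$ on the left and bottom sides, and extend it along diagonals by $D_i\phi=\mu_i$. Then $\phi$ vanishes on the first two rows and columns of nodes. Hence $\sigma-H\phi=0$ on the elements along these two sides. Difference operators commute, so $D(\sigma-H\phi)=D\sigma-H\mu$. Summing along diagonals gives $|\sigma_i-H_i\phi|\le CM^2\sqrt\Delta$. Summing $D'\tau$ along the other diagonals gives the same bound for $|\tau_i|$.

*Item 2.* For $X=X(\phi)$, both expressions in (9) vanish, and $X_i=0$ near the boundary. So $A(X)u=0$. By Lemma 2,
$$\operatorname{tr}X=\sum_i\langle G_i,X_i\rangle=\langle A(X)u,u\rangle=0.$$
If $E^0+X\in Q^m$, this design has compliance $\gamma$ and cost $F_0$. By Lemma 1 and item 1, no feasible design costs less.

*Item 3.* Let $E=E^0+Y$. Expanding the variational formula for $\Gamma$ around $u$ gives
$$\Gamma(E)=\gamma-\operatorname{tr}Y+\max_v\{-2\langle A(Y)u,v\rangle-\langle A(E)v,v\rangle\}.$$
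Now use (2), $E_i\succeq rI$, and $\|S_i(u)\|_2=1$ on free elements. ∎

## 3 The Construction

We now choose $Z$ so that the compatible functions are the solutions of a given linear system. Inequalities are then imposed through $E^0$.

### 3.1 Cells, Welds and Hinges

Put $s=x_1-x_2$. The equations $D_i\phi=H_i\phi=0$ say that $\phi$ is an affine function of $s$ on the corners of element $i$. Elements with a common side share two values of $s$. So $\phi$ is compatible exactly when it is affine in $s$ on the $3\times3$ block of nodes around each point of $Z$.

Let $M+1$ be divisible by 3. Partition the nodes into *cells*
$$(I,J)=\{3I,3I+1,3I+2\}\times\{3J,3J+1,3J+2\},$$
and put every cell center in $Z$. Each cell then carries one affine function of $s$. The cells along the boundary form the *frame*. The nodes at distance one from the boundary force all frame cells to carry the same function.

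Call the element with SW corner $(3I-1,3J-1)$ the *junction* $(I,J)$. It has one corner in each of four cells. We use three devices.

- **Weld.** For two cells with a common side, take the left or lower one and add the midpoint of its facing side to $Z$. This says exactly that the two cells carry the same function.
- **Hinge.** Add the SW corner of junction $(I,J)$ to $Z$. This says exactly that the cells $(I-1,J-1)$, $(I,J-1)$ and $(I-1,J)$ carry one function, which agrees with that of cell $(I,J)$ at $s=3(I-J)$.
- **Sensor.** A junction without a hinge is a free element. If its two left cells carry $\ell$ and its two right cells carry $\tilde\ell$, then on this element
$$D\phi=(\tilde\ell-\ell)\big(3(I-J)\big),\qquad H\phi=-\frac{d}{ds}(\tilde\ell-\ell).\tag{10}$$

### 3.2 Arrays of Tiles

An *array* is a $k\times k$ arrangement of square tiles. Each side of a tile holds one real variable, shared with the neighboring tile. The *type* of a tile consists of homogeneous linear equations, with coefficients $0,\pm1$, in its variables $y_{\rm W},y_{\rm E},y_{\rm S},y_{\rm N}$. A type may also specify a *reading* $(y,y')$, where $y$ is one of the four variables and $y'$ is one of them or zero. There are finitely many types. We always require the equations to set the variables on the outer boundary of the array to zero.

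**Lemma 5.** *There are constants $K\in4\mathbb N$ and $\omega>0$ with the following property. To every $k\times k$ array we can assign a set $Z$ on the mesh with $M=3Kk+2$, a linear form $y(\phi)$ for each variable, and a sensor with $\chi_i=1$ for each reading, so that:*

1. *The forms map the compatible functions that vanish on the frame bijectively onto the solutions of the array. For these functions, $\|\phi\|_\infty\le C\max|y(\phi)|$.*
2. *Suppose $|D_i\phi|,|H_i\phi|\le\zeta$ on all frozen elements. Then the values $y(\phi)$ satisfy each equation of the array up to $C\zeta$. At the sensor of a reading $(y,y')$, the identities $D_i\phi=y(\phi)$ and $H_i\phi=-\omega y'(\phi)$ hold up to $C\zeta$.*
3. *Each tile occupies a square of side $3K$ and contains a free element that is not a sensor. Within this square, $Z$ and the sensor depend only on the position of the tile and on the types of the tile and its neighbors.*

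The proof is in *Appendix: Planar Linkages*. We take $K$ large enough that $2\|u\|_2\le m^2$. On free elements other than sensors, we always put
$$E_i^0=rI+\tfrac\kappa4(a_1a_1^T+a_2a_2^T).\tag{11}$$
On such an element, $E_i^0+X\in Q$ for all $X\in\mathcal W$ with $\|X\|_2\le\kappa/4$.

### 3.3 Linear Inequalities

Let $1\le p\le n$, $R\in\{0,\pm1\}^{p\times n}$ and $d\in[-n,n]^p$. Put
$$\mathcal P=\{z\in[0,1]^n:Rz\le d\}.$$
Let $\operatorname{viol}(z)\ge0$ be the largest violation at $z$ of these inequalities, including the box constraints.

**Theorem 1.** *There are an instance of the form (4) with $m=\Theta(pn)$, elements $i_1,\dots,i_n$, and a number $\delta=c/n$, such that the affine map*
$$z_j(E)=(a_2^TE_{i_j}a_2-r)/\delta,\qquad j=1,\dots,n,$$
*has the following properties.*

1. *For every $E\in Q^m$, we have $z(E)\ge0$ and $\operatorname{viol}(z(E))\le Cm^3\sqrt{\Delta(E)}$.*
2. *If $\mathcal P\ne\emptyset$, then $F^*=F_0$, and $z$ maps the optimal designs bijectively onto $\mathcal P$.*

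*The instance is strictly feasible whether or not $\mathcal P$ is empty.*

**Proof.** *The array.* Let $h=\lceil\sqrt{n/p}\,\rceil$ and $n_1=\lceil n/h\rceil$. In the lower left corner of the array, stack $h$ bands. Each band has rows $0,\dots,p$ and is $n_1+p$ tiles wide. The first $n_1$ columns of a band are its *slots*. Give each column $j$ of $R$ its own slot.

- In the slot of column $j$, the variable $y_{\rm N}$ of row 0 represents $z_j$. This tile has reading $(y_{\rm N},0)$, to which we attach the interval $[0,1]$.
- Row $l\ge1$ of that slot imposes $y_{\rm E}=y_{\rm W}+R_{lj}y_{\rm S}$, and also $y_{\rm N}=y_{\rm S}$ if $l<p$. An empty slot imposes $y_{\rm E}=y_{\rm W}$ in rows $1,\dots,p$.
- Column $n_1+l$ collects the sums from row $l$. In row $l$ of each band it imposes $y_{\rm N}=y_{\rm S}+y_{\rm W}$, and in the other rows it imposes $y_{\rm N}=y_{\rm S}$. In rows $l+1,\dots,p$ it also imposes $y_{\rm E}=y_{\rm W}$.
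- One more tile on top of column $n_1+l$ has reading $(y_{\rm S},0)$, with interval $[-n,d_l]$.

Set to zero all outer variables and all variables not mentioned. This fits in an array of side $\Theta(\sqrt{pn})$. Its solutions are parametrized by $z$, and the readings on top are the entries of $Rz$. For $z\in[0,1]^n$, all variables lie in $[-n,n]$.

*The instance.* Apply Lemma 5. At a sensor with interval $[y^-,y^+]$, put
$$E_i^0=rI+\big(\kappa-\delta(y^+-y^-)\big)a_1a_1^T-\delta y^-a_2a_2^T .$$
Take $\delta n$ to be a small rational constant. Then $0\prec E_i^0\preceq\rho I$, and
$$E_i^0+\delta y\,a_2a_2^T\in Q\iff y^-\le y\le y^+.\tag{12}$$
The lower bound comes from $a_2^TE_ia_2\ge r$, and the upper bound from $\operatorname{tr}E_i\le\rho$. The other elements follow (8) and (11). Define $f$ and $\gamma$ by (4) and (7).

*Item 1.* Nonnegativity follows from $E_i\succeq rI$. Take $E'$ and $\phi$ from Lemma 4, and give the array variables the values $y=y(\phi)/\delta$. By Lemma 5, they satisfy each equation up to $Cm\sqrt\Delta/\delta\le Cm^2\sqrt\Delta$. At a sensor,
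$$E_i'=E_i^0+\delta y\,a_2a_2^T+\mathcal O(m\sqrt\Delta).$$
Since $E_i'\in Q$, each reading lies in its interval up to $Cm^2\sqrt\Delta$. The variable representing $z_j$ differs from $z_j(E)$ by at most the same amount. Forming one entry of $Rz$ accumulates $\mathcal O(m)$ such errors.

*Item 2.* For $z\in\mathcal P$, take the corresponding solution of the array, multiplied by $\delta$, and let $\phi$ be its function from Lemma 5. Then $\|\phi\|_\infty\le C\delta n$. By (11) and (12), $E^0+X(\phi)\in Q^m$. By Lemma 4, this design is optimal and $F^*=F_0$. Its image is $z$.

Conversely, an optimal $E$ has $\Delta(E)=0$ by Lemma 1, so $z(E)\in\mathcal P$. By Lemma 4, $E=E^0+X(\phi)$ with $\phi$ compatible and zero on the two leftmost columns, hence on the frame. By Lemma 5, $z(E)$ determines $\phi$, and so it determines $E$.

*Strict feasibility.* Let $t=\min(r,\kappa)/2$. Put $Y_i=\delta y^-a_2a_2^T$ at sensors and $Y_i=ta_1a_1^T$ at the other free elements. In item 3 of Lemma 4, each of the latter contributes at most $-t/2$. Each sensor contributes at most $\delta n+(\delta n)^2/r<t/2$. By Lemma 5, at most half of the free elements are sensors, so $\Gamma(E^0+Y)<\gamma$. ∎

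**Corollary 1.** *Every nonempty rational polytope is affinely isomorphic to the set of optimal designs of a strictly feasible instance of (1).*

**Proof.** Place the polytope in $[0,1]^n$. Scale its inequalities so that all coefficients are multiples of $2^{-b}$ in $[-1,1]$, for some $b$. Put $z_{j,0}=z_j$ and introduce variables with
$$z_{j,l}=z'_{j,l},\qquad z_{j,l}+z'_{j,l}=z_{j,l-1},\qquad l=1,\dots,b.\tag{13}$$
Then $z_{j,l}=2^{-l}z_j$, so binary expansion leaves only coefficients $0,\pm1$. Write each equation as two inequalities. If there are more rows than variables, add variables and one row saying that their sum is at most zero. A right-hand side larger than the number of variables can be lowered to that number. Now apply Theorem 1. ∎

## 4 Complexity of the Problem

The data in Theorem 1 are in general irrational, so we first round them.

**Lemma 6.** *Take an instance from Theorem 1 and let $0<\epsilon<1$. Suppose that $\|\tilde f-f\|_2\le c\,\epsilon m^{-2}$ and $\gamma+\epsilon\le\tilde\gamma\le\gamma+2\epsilon$. Then $(M,\tilde f,\tilde\gamma)$ is strictly feasible, and its optimal value satisfies $\tilde F^*\le F^*$. Each of its $\epsilon$-solutions satisfies*
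$$\operatorname{viol}(z(E))^2\le Cm^6(\tilde F^*-F_0+5\epsilon).\tag{14}$$
*Such data, with $\mathcal O(\log(m/\epsilon))$ bits per entry, can be computed in time $m\,\mathrm{polylog}(m/\epsilon)$, and also in NC.*

**Proof.** By (3), $\|A(E)^{-1}\|_2\le Cm$ on $Q^m$, and $\|f\|_2\le Cm$. So rounding the load changes each compliance by at most $\epsilon$. Feasible and strictly feasible designs therefore remain so.

For the vector $v$ of Lemma 1, rounding changes the left side of (5) by at most $3\epsilon$. For an $\epsilon$-solution of either kind, the rounded left side is at most $\tilde F^*+2\epsilon$. Hence $\Delta(E)\le\tilde F^*-F_0+5\epsilon$, and Theorem 1 gives (14).

The construction is local and uses a fixed finite list of tiles. Only $\mathcal O(\log(m/\epsilon))$ bits of each entry of $d$ are needed. Apart from $d$ and $\xi_i\xi_i^T$, the ingredients of (4) lie in $\mathbb Q(\sqrt2,\sqrt3)$. By Lemma 3, $G_i^j/\operatorname{tr}G_i^j$ approximates $\xi_i\xi_i^T$ within $C(9/16)^j$. So $j=\mathcal O(\log(m/\epsilon))$ suffices, and the power is computed by repeated squaring. ∎

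If $\mathcal P\neq\emptyset$, then $\tilde F^*\le F_0$, and (14) gives
$$\operatorname{viol}(z(E))\le Cm^3\sqrt\epsilon.\tag{15}$$

### 4.1 Computational Cost

**Theorem 2.** *Let $\alpha\ge1$ and $\beta\ge0$. Suppose an algorithm finds an $\epsilon$-solution of every strictly feasible instance with $\mathcal O(\log(m/\epsilon))$-bit data in time $m^\alpha\epsilon^{-\beta}\,\mathrm{polylog}(m/\epsilon)$. Then, for every feasible system $Rz\le d$, $z\in[0,1]^n$, with $R\in[-1,1]^{n\times n}$, a point with violation at most $\zeta\in(0,1)$ can be found in time*
$$n^{2\alpha+14\beta}\,\zeta^{-2\beta}\,\mathrm{polylog}(n/\zeta).$$

**Proof.** Truncate $R$ to $b=\lceil\log_2(8n/\zeta)\rceil$ binary places. Increase each entry of $d$ by between $\zeta/8$ and $\zeta/4$, to a multiple of $2^{-b}$. The system stays feasible. The proof of Corollary 1 turns it into a system with $\mathcal O(nb)$ rows and columns, so $m=\mathcal O(n^2b^2)$.

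A violation $\zeta'$ in (13) gives $|z_{j,l}-2^{-l}z_j|\le2\zeta'$. The original system is then violated by at most $\zeta/2+Cnb\zeta'$. By (15), it suffices to take $\epsilon=c\,\zeta^2(nb)^{-14}$. ∎

A linear objective is handled by bisection. Thus $\alpha=1$, $\beta=0$ would solve dense linear programs on a box in nearly the time needed to read them. The fastest methods we know, such as [4], cost at least one matrix multiplication.

The method of [10] parallelizes within each iteration. The next theorem limits parallelization of the whole computation.

**Theorem 3.** *For strictly feasible instances and $\epsilon=2^{-\sqrt m}$, both finding an $\epsilon$-solution and approximating $F^*$ within $\epsilon$ are P-hard under NC reductions.*

**Proof.** Evaluating a circuit of NAND gates is P-complete [12], and we may assume that the two inputs of each gate are distinct. As in [8], we describe the circuit by inequalities. Number its inputs and gates $1,\dots,n$ in topological order, with the output last. Fix the inputs. For a gate $l$ with inputs $i,j$, impose
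$$z_l+z_i\ge1,\qquad z_l+z_j\ge1,\qquad z_l+z_i+z_j\le2 .$$
Finally, impose $z_n\ge1$. By induction, a point with violation $\zeta$ has $z_l$ within $(2^l-1)\zeta$ of its Boolean value. So the system is feasible if the output is 1. Otherwise every point has violation at least $2^{-n}$.

Pad the system as in Corollary 1, and apply Theorem 1 and Lemma 6. The array has at least $n$ rows, so $12n\le\sqrt m\le Cn$. Let $n$ be large. If the output is 1, then $\tilde F^*\le F_0$, and every $\epsilon$-solution has violation at most $2^{-n-1}$ by (15). If the output is 0, then (14) gives $\tilde F^*\ge F_0+5\epsilon$. Either task therefore decides the output. ∎

### 4.2 Iteration Bounds

We next prove a bound that needs no complexity assumption. An *element-wise method with word length $b$* has one processor at each node. A processor knows its position, the mesh, $\gamma$, $\epsilon$ and the load at its own node. It is responsible for the element whose SW corner it occupies. Local memory and computation are unlimited, and the processors share random bits. A *step* is one of the following operations.

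- **Exchange.** Each processor sends a $b$-bit word to each of its neighbors.
- **Sum.** Each processor supplies a $b$-bit integer, and all receive the sum.
- **Solve.** The processors supply their parts of a design $E\in Q^m$ and of a vector $v$ with $\|v\|_\infty\le2^b$. Each receives its own entries of $A(E)^{-1}v$, with error at most $2^{-b}$.

At the end, each processor outputs the matrix of its element. The result must be an $\epsilon$-solution with probability at least $2/3$, whatever the errors in the solves are.

In finite precision, an iteration of [10] takes $\mathcal O(1)$ steps, for both the bounded and the penalized Lagrangian. The same holds for a projected gradient iteration on $\operatorname{tr}E+\lambda\Gamma(E)$, with or without momentum. The Newton systems of interior-point methods are not among the allowed steps.

**Theorem 4.** *For infinitely many $m$, the following holds for every $b\ge\log_2m$. An element-wise method that finds an $m^{-7}$-solution of every strictly feasible instance with $\mathcal O(\log m)$-bit data takes at least $c\,m^{1/16}/b$ steps in the worst case.*

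In particular, the word length and the number of steps cannot both be polylogarithmic in $m/\epsilon$. We have not optimized the exponents.

The proof uses *pointer chasing* [16]. Two players, Alice and Bob, hold maps $\pi_A,\pi_B$ of $\{1,\dots,n_0\}$ into itself. Put $\pi_t=\pi_A$ for even $t$ and $\pi_t=\pi_B$ for odd $t$. Let $j_0=1$ and $j_{t+1}=\pi_t(j_t)$. Mao, Yang and Zhang [13, Corollary 1.3] prove the following. Every randomized protocol with $q-1$ rounds, in which Alice speaks first and which finds the parity of $j_q$ with error at most $1/3$, uses $\Omega(n_0/q+q)$ bits.

We also need a simulation lemma, proved in *Appendix: Simulating a Step*.

**Lemma 7.** *Let Alice run the processors strictly to the left of a vertical mesh line, and let Bob run the others. If $b\ge\log_2m$, they can simulate one step in $\mathcal O(b)$ rounds with $\mathcal O(Mb^2)$ bits.*

**Proof of Theorem 4.** Let $q$ be large, $n_0=q^{11}$ and $l=\lceil4q^2\ln n_0\rceil$. By Hoeffding's inequality and a union bound, there are vectors $w_1,\dots,w_{n_0}\in\{\pm1\}^l$ with $|\langle w_j,w_{j'}\rangle|\le l/q$ for $j\ne j'$. Chains of nearly orthogonal vectors are a familiar tool in parallel lower bounds; see [15].

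*The linear system.* Use variables $z_{t,j}\in[0,1]$ for $0\le t\le q$ and $1\le j\le n_0$, subject to
$$z_{0,1}=1,\qquad\sum_jz_{t,j}=1\quad(t\le q),\qquad\sum_jz_{t,j}w_{\pi_t(j)}=\sum_jz_{t+1,j}w_j\quad(t<q).\tag{16}$$
Setting $z_{t,j_t}=1$ and all other variables to zero gives a solution.

Suppose $z\ge0$ has violation at most $\zeta$, and put $e_t=\sum_{j\ne j_t}z_{t,j}$. Then $e_0\le2\zeta$. Fix $t<q$ and let $\lambda_j=1-\langle w_j,w_{j_{t+1}}\rangle/l$. This number is zero for $j=j_{t+1}$, and lies in $[1-1/q,1+1/q]$ otherwise. By (16),
$$(1-1/q)e_{t+1}\le\sum_jz_{t+1,j}\lambda_j\le\sum_jz_{t,j}\lambda_{\pi_t(j)}+3\zeta\le(1+1/q)e_t+3\zeta .$$
Hence $e_q\le Cq\zeta$.

Written as inequalities, (16) has $\Theta(ql)$ rows and $(q+1)n_0$ columns. Theorem 1 and Lemma 6 give an instance with $m=\Theta(q^{15}\log q)$. For $\epsilon=m^{-7}$, inequality (15) gives $\zeta\le Cm^{-1/2}$. So in any $\epsilon$-solution, $j_q$ is the only index with $z_{q,j}(E)>1/2$.

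*Dividing the mesh.* For $t<q$, the column of $z_{t,j}$ depends on the input only through $\pi_t$. Give it to the player who knows $\pi_t$, and give the columns with $t=q$ to Bob. In the array of Theorem 1, double the number of slots and insert a constant number of empty slots in the middle. Place Alice's columns on the left and Bob's on the right. This changes $m$ only by a constant factor.

Cut the mesh through the empty middle slots. By item 3 of Lemma 5, each player can compute $u$, $f$ and the rounded load on their own side. They agree on $\tilde\gamma$ by exchanging their parts of $\langle f,u\rangle$, rounded to $\mathcal O(\log m)$ bits.

*The protocol.* Suppose the method takes $T$ steps, where $Tb\le cq$ and $c$ is small. The players simulate it by Lemma 7. Bob then reads $j_q$ from his elements and announces its parity. The protocol has at most $q-1$ rounds, and the number of bits is
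$$\mathcal O(MTb^2+\log m)=\mathcal O(Mq^2)=\mathcal O(q^{9.5}\sqrt{\log q}).$$
This contradicts the bound $\Omega(n_0/q)=\Omega(q^{10})$. Hence $Tb>cq\ge c\,m^{1/16}$. ∎

## 5 Distance to the Optimal Design

The estimates of [10] concern the duality gap. To turn them into estimates for the design, one needs an error bound. We say that an instance has *exponent* $\alpha$ if all its feasible designs satisfy
$$\operatorname{dist}(E,\text{optimal designs})\le C'(\operatorname{tr}E-F^*)^\alpha,$$
where $C'$ may depend on the instance.

**Theorem 5.**

1. *Every feasible instance has exponent $2^{-Cm}$.*
2. *For infinitely many $m$, there is a strictly feasible instance with a unique optimal design $E^*$ and feasible designs $E(t)$, $0<t\le1$, such that*
$$\|E(t)-E^*\|_F\ge ct,\qquad\operatorname{tr}E(t)-F^*\le t^{2^{cm}} .$$
*This instance has no exponent larger than $2^{-cm}$.*

**Proof.** Item 1 is an application of Sturm's theorem [17]. Let $\mathcal L$ be an affine space of symmetric matrices of order $n$ that meets the positive semidefinite cone. The theorem states that, on bounded subsets of $\mathcal L$, the distance from $U$ to this intersection is $\mathcal O\big([-\lambda_{\min}(U)]_+^{2^{-(n-1)}}\big)$. Apply it to the block diagonal matrices with blocks
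$$E_i-rI,\qquad\rho-\operatorname{tr}E_i,\qquad\begin{pmatrix}\gamma&f^T\\f&A(E)\end{pmatrix},\qquad F^*-\operatorname{tr}E .$$
Their order is $4m+N+2$.

For item 2, we realize on the mesh the repeated-squaring example known from general semidefinite programs [17]. Traverse a $k\times k$ array row by row in alternating directions, and put $q=k^2-1\ge cm$. Let $y_0,\dots,y_{q-1}$ be the variables between consecutive tiles, and let $y_q$ be an outer variable of the last tile. The equations set every variable except $y_0,\dots,y_{q-1}$ to zero. The tile that holds both $y_j$ and $y_{j+1}$ has reading $(y_{j+1},y_j)$.

At each sensor put $E_i^0=rI+\frac\kappa2a_1a_1^T$. Use (8) and (11) elsewhere, and define the instance by (4) and (7). Then $E^0\in Q^m$ is optimal by Lemma 4. Item 3 of that lemma, with a small multiple of $a_1a_1^T$ on one free element, gives strict feasibility.

Let $\phi$ correspond to a solution of the array. At the sensor of $(y_{j+1},y_j)$, the matrix $E_i^0+X_i(\phi)-rI$ has in the basis $a_1,a_2$ the form
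$$\begin{pmatrix}\kappa/2-\theta'\beta_j&\beta_j\\ \beta_j&y_{j+1}\end{pmatrix},\qquad\beta_j=-\frac{\omega y_j}{\sqrt6}.\tag{17}$$
As in Theorem 1, every optimal design is $E^0+X(\phi)$ for such a function $\phi$. Since $y_q=0$, semidefiniteness of (17) forces $y_{q-1}=\dots=y_0=0$. Thus $E^*=E^0$ is the only optimal design.

Now take $y_j=t^{2^j}/C_1$ for $j<q$, where $C_1$ is a large constant. Obtain $E(t)$ from $E^0+X(\phi)$ by adding $(t^{2^q}/C_1)a_2a_2^T$ at the last sensor. At every sensor, the lower right entry in (17) is then $C_1y_j^2\ge4\beta_j^2/\kappa$. All changes from $E^0$ are $\mathcal O(1/C_1)$, so $E(t)\in Q^m$.

Moreover, $E(t)\succeq E^0+X(\phi)\succ0$, and the latter design has compliance $\gamma$ by Lemma 4. Hence $E(t)$ is feasible. Its cost is $F^*+t^{2^q}/C_1$, and its distance from $E^*$ is at least $|\beta_0|\ge ct$. ∎

## Appendix: Planar Linkages

Here we prove Lemma 5. A *linkage* is a finite graph whose vertices carry unknown affine functions of a variable $t$. An edge is either a *weld*, which equates the two functions, or a *hinge* with a rational label $t_0$, which equates their values at $t_0$. Adding one affine function to all vertices preserves the solutions.

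**Lemma 8.** *For every tile type there is a linkage drawn without crossings in the unit square, with two terminal vertices on each side, at coordinates $1/3$ and $2/3$, that has the following properties.*

- *Its solutions correspond linearly and bijectively to the pairs $(\ell_0,y)$, where $\ell_0$ is an affine function and $y$ solves the equations of the type.*
- *The terminals of the side with variable $y_\bullet$ carry $\ell_0$ and $\ell_0+y_\bullet$, in this order.*
- *For a reading $(y,y')$, the drawing has one more edge, which imposes no condition. Its ends carry $\ell_0$ and $\ell_0+y+y't$.*

**Proof.** *Step 1: linear equations, with crossings allowed.* Weld together the first terminals of the four sides, and call them the ground. We may assume that they carry $\ell_0=0$.

Suppose a vertex has value $a$ at $t_1$. Hinge a new vertex to it at $t_1$, and to the ground at $t_0\ne t_1$. The new function is uniquely determined, and its value at $t_2$ is $a(t_2-t_0)/(t_1-t_0)$. For fixed rational $t_2\ne t_1$, this factor can be any rational number except 1. Two such steps therefore produce any rational multiple of $a$ at any rational point.

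A new vertex hinged to one value at $0$ and to another at $2$ has their mean at $1$. So we can produce any rational linear form in given values, and a hinge to the ground sets it to zero. In this way we require the second terminals to be constant and to satisfy the equations of the type. A vertex hinged to $y$ at $0$ and to $y+y'$ at $1$ carries $y+y't$.

*Step 2: a planar midpoint.* Draw a horizontal path
$$\ell_2,\ w_1,\ w_2,\ w_3,\ w_4,\ w_5,\ \ell_3$$
of hinges with labels $1,3,1,0,2,0$. Place a vertex $\ell_1$ above the path, and hinge it to $w_1,w_2,w_4,w_5$ with labels $0,-3,-1,-4$. Below the path, hinge $\ell_2$ to $w_3$ with label $0$, and $w_3$ to $\ell_3$ with label $1$. This drawing has no crossings, and $\ell_1,\ell_2,\ell_3$ lie on its outer face.

Take $\ell_1=0$. The twelve hinges, used two at a time, determine $w_1,\dots,w_5,\ell_3$ from $\ell_2$:
$$w_1(3)=3\ell_2(1),\qquad w_2(1)=w_3(1)=2\ell_2(1),\qquad w_3(0)=\ell_2(0),$$
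$$w_4(2)=3\ell_2(0),\qquad w_5(0)=\ell_3(0)=2\ell_2(0),\qquad\ell_3(1)=2\ell_2(1).$$
So the linkage imposes exactly $\ell_1+\ell_3=2\ell_2$, and its inner vertices are determined.

*Step 3: removing crossings.* Draw the linkage of Step 1, together with the extra edge, with finitely many simple crossings. Subdivide the edges by welds, so that only welds cross, each at most once.

At a crossing, let the four ends carry $\ell_1,\ell_2,\ell_3,\ell_4$ in cyclic order. Delete the two welds and put a vertex $\ell$ at the center. In three of the four sectors, insert a copy of Step 2 or its mirror image, to impose
$$\ell_1+\ell_2=\ell_2+\ell_3=\ell_3+\ell_4=2\ell .$$
These equations say that $\ell_1=\ell_3$ and $\ell_2=\ell_4$, and they determine $\ell$. This is the linear version of the crossover made from three exclusive-or gates [14]. ∎

**Proof of Lemma 5.** Fix a linkage from Lemma 8 for each type, and give the extra edge the label 0. Choose an integer $K_0$ larger than the absolute values of all labels. Mark an interior point on each labeled edge.

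A homeomorphism of the square that fixes its boundary can move any finite set of interior points to any other distinct interior positions. Use one to move each marked point with label $t_0$ to a rational point on the line $x_1-x_2=t_0/K_0$.

Replace vertices by small trees of welds, so that all degrees are at most three and terminals have degree one. Then replace the drawing by a nearby one without crossings, made of axis-parallel segments with rational endpoints. We arrange that it meets the boundary only at the terminals and passes horizontally through each marked point. After a small detour if necessary, the extra edge arrives at its marked point from the left when followed from its $\ell_0$ end.

Scale by a common factor $K\in4\mathbb N$, so that all endpoints and marked points have coordinates divisible by 4. Place the drawings side by side according to the array. Identify each lattice point $(I,J)\in\{0,\dots,Kk\}^2$ with the cell $(I,J)$. The outer terminals are then frame cells. Define $Z$ by the following rules.

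- Weld consecutive cells along the drawing. At a marked point $(I,J)$, omit the weld between $(I-1,J)$ and $(I,J)$.
- If the marked edge is a hinge, put a hinge at junction $(I,J)$.
- If it is the extra edge, weld each of $(I-1,J-1)$ and $(I,J-1)$ to the cell above it. Junction $(I,J)$ is the sensor. It has $\chi_i=1$, because $I$ and $J$ are even.
- Weld each cell that is neither used so far nor in the frame to its left neighbor.

On the tile with lower left point $(I_0,J_0)$, substitute $s=3(I_0-J_0)+3Kt/K_0$. By Section 3.1, the first three rules impose exactly the conditions of its linkage. By (10), the sensor gives $D\phi=y$ and $H\phi=-\omega y'$, with $\omega=K_0/(3K)$. The last rule only copies functions into unused cells, so it adds neither conditions nor freedom.

For an arbitrary $\phi$, assign to each cell the affine function of $s$ that matches $\phi$ at the center and at the node to its right. Define $y(\phi)$ as the function of the second terminal cell of a side minus that of the first, evaluated at the center of the first.

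If $\phi$ is compatible and vanishes on the frame, then $\ell_0=0$ on all tiles. Lemma 8 now gives the bijection in item 1. Each drawing connects the bottom of its tile to the top, so an unused cell is at most $2K$ cells away from the cell it copies. This gives the bound on $\|\phi\|_\infty$.

For item 2, consider the equations $D_i\phi=H_i\phi=0$ that come from the cells, welds and hinges of a single tile's drawing. They imply each asserted identity with $\zeta=0$. Each identity is therefore a linear combination of these equations. The coefficients depend only on the type, so they are bounded.

Item 3 follows from the rules, since a junction with odd $I$ is free and is never a sensor. ∎

## Appendix: Simulating a Step

**Proof of Lemma 7.** An exchange sends $\mathcal O(Mb)$ bits across the line. A sum requires the players to exchange two partial sums of $\mathcal O(b)$ bits.

For a solve, we use the standard Schur complement iteration of domain decomposition. Each player knows the elements on one side of the line, and eliminates the unknowns strictly on that side. The $\mathcal O(M)$ unknowns $y$ on the line satisfy
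$$(\Sigma_A+\Sigma_B)y=h_A+h_B,$$
where Alice knows $\Sigma_A\succeq0$ and $h_A$, and Bob knows $\Sigma_B\succeq0$ and $h_B$. Both know the Schur complement $\Sigma_0$ of $A(I)$. Schur complements are monotone, so (3) gives
$$r\Sigma_0\preceq\Sigma_A+\Sigma_B\preceq\rho\Sigma_0,\qquad c\,m^{-1}I\preceq\Sigma_0\preceq CI .$$
Starting from $y=0$, the players iterate
$$y\leftarrow y+(\rho\Sigma_0)^{-1}\big[(h_A-\Sigma_Ay)+(h_B-\Sigma_By)\big].$$
This contracts the error by the factor $1-r/\rho$ in the norm of $\Sigma_0$. In each iteration they exchange the two terms in parentheses, rounded to multiples of $2^{-C_2b}$ for a large constant $C_2$. Both then compute the same next iterate.

Since $m\le2^b$, all quantities are bounded by $2^{\mathcal O(b)}$, so each message has $\mathcal O(Mb)$ bits. After $\mathcal O(b)$ iterations, the error in $y$ is at most $m^{\mathcal O(1)}2^{-C_2b}$. Each player recovers the eliminated unknowns, which by (3) multiplies the error by $m^{\mathcal O(1)}$. For large $C_2$, the final error is at most $2^{-b}$. ∎
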